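\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Can Dummy Points Replace Randomization?\\ The Price of Unperturbed Data in the Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user in the shuffle model can be protected by randomizing her report or by hiding it among data-independent dummy messages. For histograms, Li et al.\ found that dummies outperform randomized response, and they concluded that the dummy blanket dominates randomization. We ask whether this holds for arbitrary tasks and arbitrary dummy distributions.

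We show that every $(\eps,\delta)$-private single-message protocol on $n$ samples can be reproduced by $\tilde O(n/\sqrt\eps)$ users who send their true values and dummies, and that the factor $1/\sqrt\eps$ is necessary. For multi-message protocols protected by a dummy blanket, the randomizer can be removed with $\tilde O(\eps n^2\sqrt{\log k})$ users, where $k$ is the domain size. Our main lower bound shows that a polynomial loss is unavoidable here, even for $\eps=1$ and $k=\mathrm{poly}(n)$. There is a Gaussian sampling task that $n$ users solve with a randomizer and dummies, but that needs $n^{1+\Omega(1)}$ users in every dropout-robust protocol with a deterministic encoder. This holds for every dummy distribution and every analyst, with unlimited communication.
\end{abstract}

\section{Introduction}
In the shuffle model of differential privacy \cite{prochlo,cheu}, users send messages through an anonymizing channel, and the analyst sees only their multiset. Users can then provide cover for each other, which gives much better accuracy than the local model without a trusted curator.

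Cover can be produced in two ways. Users may \emph{randomize} their values, so that some reports are pure noise and form a privacy blanket \cite{balle}. Or they may leave their values intact and add \emph{dummy points}. The DUMP framework of Li et al.\ \cite{dump} has a slot for each: a data randomizer and a dummy generator. Its protocol pureDUMP leaves the first slot empty and still estimates histograms better than shuffled randomized response. Li et al.\ conclude that dummies dominate randomization, and they leave other dummy distributions and other statistics for future work.

This suggests a structural question: \emph{if the dummies may have any distribution, is the randomizer ever needed?} The question reaches beyond DUMP. Protocols without a randomizer are exactly those that encode each record deterministically, sum the encodings, add data-independent noise, and post-process. This is the standard template for differential privacy on top of secure aggregation. It is known to be nearly optimal for linear queries on sufficiently large datasets \cite{bdkt,enu} and for unbiased mean estimation \cite{nt}. For general tasks, we know of neither a general simulation nor a separation between the two kinds of DUMP protocols. The lower bounds for robust shuffle privacy \cite{bcjm,cu} apply to both kinds alike.

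\medskip\noindent\textbf{Our Contributions.}
We measure the price of removing the randomizer by the number of users needed to reproduce a protocol's output at the same privacy level.

\smallskip\noindent\underline{\it One message: a tight answer.}
Every single-message protocol can be replaced by true values and dummies at a cost of a factor $\tilde O(1/\sqrt\eps)$ in users (Theorem~\ref{thm:sieve}). At constant $\eps$, this confirms the thesis of \cite{dump} up to logarithms, for all single-message randomizers at once. At small $\eps$ the thesis fails, and the factor $1/\sqrt\eps$ is necessary (Theorem~\ref{thm:pointer}). The reason is that a randomizer can produce cover that \emph{depends on the data}.

\smallskip\noindent\underline{\it Many messages: at most a square.}
If privacy is due to the dummies, an arbitrary multi-message randomizer can be removed at a roughly quadratic cost (Theorem~\ref{thm:proj}). This follows quickly from known tools.

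\smallskip\noindent\underline{\it Hidden coins are worth a polynomial factor.}
Our main result is that a polynomial cost remains even when all cover is data-independent and $\eps=1$ (Theorem~\ref{thm:main}). The only difference between the two classes is then whether the encoder has private coins. The proof finds algebraic identities that the analyst's posterior moments must satisfy under \emph{any} deterministic encoder with robust dummies. They force every linear dependence of the output covariance on the data to come with a quadratic one.

\smallskip
Our simulations economize on users, not messages. They reproduce a protocol run on random samples from the dataset, so they do not address accuracy below the sampling error. The exponent in Theorem~\ref{thm:main} is small and does not match the quadratic upper bound.

\section{Background}
\noindent\textbf{Differential Privacy.}
We write $X\approx_{\eps,\delta}X'$ if $\Pr[X\in T]\le e^\eps\Pr[X'\in T]+\delta$ for all events $T$, and also with $X$ and $X'$ exchanged. A mechanism is $(\eps,\delta)$-private if its outputs satisfy this relation whenever two datasets differ in one record. Throughout, $\eps\le1$ and $\delta\le1/2$. Gaussian noise of standard deviation $O(\Delta\sqrt{\ln(1/\delta)}/\eps)$ per coordinate makes a function of $\ell_2$-sensitivity $\Delta$ private \cite{dr}.

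\medskip\noindent\textbf{Shuffle Model.}
A multiset over a finite alphabet $\mathcal Y$ is a vector in $\mathbb N^{\mathcal Y}$. The shuffler reveals the sum of the users' vectors.

\medskip\noindent\textbf{Notation.}
The data domain $\DD$ has size $k\ge2$. For a function $\phi$ and a distribution $\mu$ on $\DD$, we put $\phi(\mu)=\E_{x\sim\mu}\phi(x)$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|\cdot\|_\op$ is the operator norm. Distance between distributions means total variation distance. The letters $c,C$ denote positive absolute constants that may vary between occurrences.

\section{Removing the Randomizer in the Shuffle Model}
\subsection{Problem Statement}
\noindent\textbf{System Setting.}
A protocol for $n$ users consists of a public coin $\omega$, a randomizer $R$, a dummy generator $G$ that takes no input, and an analyst. All components and the alphabet may depend on $\omega$. Every user runs the same $R$ and $G$, with independent private coins. The analyst receives $\omega$ and the transcript
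\[
V=\sum_{i=1}^nR(x_i)+Z,\qquad Z=\sum_{i=1}^nG_i .
\]
A protocol is \emph{single-message} if $R$ emits exactly one message and $G$ emits none. It is \emph{dummy-only} if $R$ is deterministic given $\omega$. It is \emph{raw} if $R(x)$ is the single message $x$, as in pureDUMP. The dummies of one user may be correlated and may use symbols outside $\DD$.

\smallskip\noindent\textbf{Threat Model.}
A protocol is private if $(\omega,V)$ is. We also need to express that the dummies are responsible for its privacy.

\begin{definition}
A protocol is \emph{$(\eps,\delta)$-blanket-private} if
$(\omega,R(x)+Z)\approx_{\eps,\delta}(\omega,R(x')+Z)$ for all $x,x'\in\DD$. It is \emph{robust} if this already holds when $Z$ is the sum of $\lfloor n/3\rfloor$ generators.
\end{definition}
Blanket privacy implies privacy. For dummy-only protocols the two coincide, since the other users' data only shift the transcript.

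\begin{definition}
Let $P$ be a protocol for $n$ users. A protocol $P'$ for $n'$ users \emph{$\beta$-replaces} $P$ if, on every dataset in $\DD^{n'}$, its output is within distance $\beta$ of the output of $P$ on $n$ independent uniform draws from that dataset.
\end{definition}
Suppose that $P$ solves some task for every distribution $\mu$, given $n$ samples from $\mu$. Then $P'$ solves it for the empirical distribution of every dataset, with additional failure probability at most $\beta$. In our upper bounds $P$ has no public coin. A coin for each of whose values $P$ is private can simply be fixed.

\subsection{Existing Related Protocols}
The protocols of Balle et al.\ \cite{balle} are single-message. PureDUMP \cite{dump} and the protocols of Balcer and Cheu \cite{bc} and of Ghazi et al.\ \cite{gkmp} are dummy-only. The large-domain protocol of Luo, Wang and Yi \cite{lwy} is blanket-private but not dummy-only, since each user hashes her value with a private seed.

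\section{The Dummy-Only Framework}
\subsection{Framework Overview}
Both of our protocols release noisy linear statistics, from which the analyst builds a transcript of the original protocol. Table~\ref{tab} lists the resulting bounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}\hline
\textbf{Protocol with $n$ users}&\textbf{Users sufficient}&\textbf{Users necessary in the worst case}\\\hline
single-message&$\tilde O(n/\sqrt\eps)$&$\tilde\Omega(n/\sqrt\eps)$, at $n=\tilde\Theta(\eps^{-2})$\\\hline
blanket-private&$\tilde O(\eps n^2\sqrt{\log k})$&$n^{1+\Omega(1)}$, at $\eps=1$ and $k=\mathrm{poly}(n)$\\\hline
\end{tabular}
\caption{The cost of a $\frac1{10}$-replacement by a robust dummy-only protocol with the same $(\eps,\delta)$. Tildes hide powers of $\log(1/\delta)$.}\label{tab}
\end{table}

\subsection{What a Dummy Blanket Can Compute}
First, we may work with sums of real vectors.

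\begin{lemma}\label{lem:real}
Suppose that $R(x)$ is a random vector in $\mathbb R^D$ and that $G$ is a nondegenerate Gaussian vector. For every $\eta>0$, both can be implemented with messages so that each sum of at most $2n$ contributions, including at least one generator, is equivalent to a random vector within distance $\eta$ of the real sum. A deterministic $R$ stays deterministic.
\end{lemma}
\begin{proof}
Encode $u\in\mathbb R^D$ by $\max(0,T^2+\lfloor Tu_a\rfloor)$ copies of each symbol $a\in[D]$. Given a sum of encodings, subtract the offsets, add a uniform point of $[0,1)^D$, and divide by $T$. This loses no information. As $T\to\infty$, one generator together with the uniform point converges to its Gaussian law in total variation. The other summands are independent of it and converge almost surely. Translation of a density is continuous in $L^1$, so the sum converges in total variation. There are finitely many sums to consider.
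\end{proof}

Second, any deterministic encoder can be moved into the dummies. We use bundles that cancel at the analyst, as in \cite{gkmp,gkmps}.

\begin{lemma}\label{lem:raw}
Every dummy-only protocol can be made raw, with the same output distribution and an arbitrarily small increase in $\delta$. Robustness is preserved.
\end{lemma}
\begin{proof}
Let $M$ bound the entries of all $R(x)$, and use the alphabet $\DD\sqcup\mathcal Y$. The bundle of $x$ consists of the message $x$ and the multiset $M\mathbf 1-R(x)$. Each user sends her value, her old dummies, and $\mathsf{Poisson}(\Lambda)$ copies of every bundle. Let $h$ be the data histogram and $g$ the vector of bundle counts. The new transcript is
\[
\Big(h+g,\ Z+M\|g\|_1\mathbf 1-\textstyle\sum_xg_xR(x)\Big).
\]
Since $\|h\|_1=n$ is known, this is in bijection with $(h+g,V)$, where $V$ is the old transcript. Here $g$ is independent of $V$ given $\omega$. The distance between the laws of $h+g$ on neighboring datasets tends to zero as $\Lambda\to\infty$. The same argument applies to one value and a third of the generators.
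\end{proof}

Applying both lemmas to the Gaussian mechanism gives our basic tool.

\begin{corollary}\label{cor:gauss}
Let $\phi$ map $\DD$ to a Euclidean space, possibly depending on $\omega$. Suppose that $\Pr_\omega[\|\phi(x)-\phi(x')\|>\Delta]\le\delta/2$ for all $x,x'$. For every $n'\ge3$ there is a robust $(\eps,\delta)$-private raw protocol whose analyst obtains, up to arbitrarily small distance,
\[
\phi(\mu)+\Nor(0,\sigma^2I),\qquad \sigma=\frac{C\Delta\sqrt{\ln(1/\delta)}}{\eps n'},
\]
where $\mu$ is the empirical distribution of the $n'$ values.
\end{corollary}

\section{Proposed Protocols}
\subsection{sieveDUMP: Replacing a Single-Message Protocol}
\noindent\textbf{Design of Algorithms.}
Let $W_x$ be the law of the message of $P$ on input $x$, and let $W_\mu=\E_{x\sim\mu}W_x$. We must produce $n$ independent samples from $W_\mu$. Algorithm~\ref{alg:sieve} does so by rejection sampling, as in the simulation of local protocols by statistical queries \cite{klnrs}. Each query is scaled by its rejection threshold. The noise then changes all acceptance rates by the same factor, so it causes no bias.

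\begin{algorithm}[h]
\caption{sieveDUMP}\label{alg:sieve}
\begin{algorithmic}[1]
\State Fix $x_0\in\DD$. Put $K=1+9\eps n$ and $\lambda=Cn\ln(1/\beta)$.
\State Public coin: for each $y\in\mathcal Y$, draw a Poisson process of rate $\lambda$ on $(0,2KW_{x_0}(y)]$. Each of its points $u$ gives a \emph{candidate} $(y,u)$.
\State Apply Corollary~\ref{cor:gauss} to the map with coordinates $\phi_{y,u}(x)=\min\{W_x(y)/u,\,2K\}$.
\State Keep the candidates whose released value is at least $1$.
\State Run the analyst of $P$ on the messages $y$ of $n$ distinct kept candidates chosen at random. Fail if fewer than $n$ are kept.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sieve}
Let $P$ be an $(\eps,\delta)$-private single-message protocol for $n\ge1/\eps$ users. Let $\beta\le1/2$ and $\delta\le c\beta/(n\ln(1/\beta))$. Then sieveDUMP is raw, robust and $(\eps,\delta)$-private, and it $\beta$-replaces $P$ whenever
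\[
n'\ge C\,\frac{n\ln^{3/2}(1/\delta)}{\sqrt\eps}.
\]
\end{theorem}

\noindent\textbf{Privacy Analysis.}
Fix $x,x'$ and put $a_y=|W_x(y)-W_{x'}(y)|$. The quantity $\|\phi(x)-\phi(x')\|^2$ is a sum of terms in $[0,4K^2]$ over a Poisson process. Its mean is at most
\[
\lambda\sum_y\int_0^\infty\min\{a_y/u,2K\}^2\,du=4\lambda K\sum_ya_y\le8\lambda K .
\]
By the Chernoff bound, it exceeds $\Delta^2=16\lambda K+4K^2\ln(2/\delta)$ with probability at most $\delta/2$. So Corollary~\ref{cor:gauss} gives the privacy claim. Since $\Delta^2=O(\eps n^2\ln(1/\delta))$, our choice of $n'$ makes $\sigma\sqrt{\ln(1/\delta)}$ as small a constant as we wish.

\smallskip\noindent\textbf{Accuracy Analysis.}
The privacy of $P$ ensures that clipping at $2K$ rarely matters.

\begin{lemma}\label{lem:ratio}
For all $x$ and $\mu$, we have $\sum_y(W_x(y)-KW_\mu(y))_+\le e\delta$.
\end{lemma}
\begin{proof}
Fix $T\subseteq\mathcal Y$. Put $p=W_\mu(T)$, $p'=W_x(T)$ and $\theta=\min\{1,1/(np)\}$, and assume $p'\ge p$. Mark each message in $T$ independently with probability $\theta$. If all inputs are drawn from $\mu$, some message is marked with probability at most $n\theta p$. Changing one input to $x$ raises this probability by $\theta(p'-p)(1-\theta p)^{n-1}\ge\theta(p'-p)/e$. Privacy bounds the increase by $2\eps n\theta p+\delta$. Since $1/\theta\le1+np$ and $\delta\le\eps$, we get $p'\le Kp+e\delta$.
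\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
A candidate is kept if $\phi_{y,u}(\mu)\ge\tau$, where the thresholds $\tau\sim\Nor(1,\sigma^2)$ are independent. The expected number of candidates is $2\lambda K$. Clipping all thresholds to $[1/2,3/2]$ therefore changes the execution with probability at most $4\lambda Ke^{-1/(8\sigma^2)}\le\beta/4$. Assume that they are clipped.

Consider an ideal sieve whose candidates range over all $u>0$, and which keeps $(y,u)$ if $u\le W_\mu(y)/\tau$. Its kept messages form a Poisson process of intensity $\lambda\,\E[1/\tau]\,W_\mu$. With probability at least $1-\beta/4$ there are at least $n$ of them. Given their number, they are independent samples from $W_\mu$.

The real sieve keeps a subset of these points, and loses points for two reasons. The first is $u>2KW_{x_0}(y)$. The expected loss is at most $2\lambda\sum_y(W_\mu(y)-KW_{x_0}(y))_+\le2e\lambda\delta$, by Lemma~\ref{lem:ratio} and convexity.

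The second is the clipping in $\phi$. Let $\widetilde W(y)=\E_{x\sim\mu}\min\{W_x(y),KW_\mu(y)\}$, so that $\sum_y(W_\mu-\widetilde W)(y)\le e\delta$. Suppose that $\widetilde W(y)\ge\frac34W_\mu(y)>0$. Then $u=\widetilde W(y)/\tau$ satisfies $2u\ge W_\mu(y)$, and hence $\phi_{y,u}(\mu)\ge\tau$. By monotonicity all smaller $u$ pass too. Otherwise $W_\mu(y)\le4(W_\mu-\widetilde W)(y)$. In both cases the lost values of $u$ have measure at most $8(W_\mu-\widetilde W)(y)$.

The total expected loss is at most $10e\lambda\delta\le\beta/4$. Taking the error in Corollary~\ref{cor:gauss} below $\beta/4$ finishes the proof.
\end{proof}

\subsection{projDUMP: Replacing a Blanket-Private Protocol}
\noindent\textbf{Design of Algorithms.}
Let $P_x$ be the law of $R(x)+Z$ in $P$, and put $q=P_{x_0}$. Let $L_x$ be $P_x/q$ clipped to $[e^{-\eps},e^\eps]$. The vectors $\phi(x)=L_x-1\in L^2(q)$ have norm at most $2\eps$ and span a finite-dimensional space. ProjDUMP releases $\phi(\mu)+\xi$ by Corollary~\ref{cor:gauss}. As in the projection mechanism \cite{ntz}, the analyst finds the nearest point $\phi(\hat\mu)$ in the convex hull of $\phi(\DD)$. It then runs $P$ on $n$ samples from $\hat\mu$.

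\smallskip\noindent\textbf{Privacy and Accuracy Analysis.}

\begin{theorem}\label{thm:proj}
Let $P$ be $(\eps,\delta)$-blanket-private for $n\ge1/\eps$ users, with $\beta\le1/2$ and $\delta\le\beta/(8n)$. Then projDUMP is raw, robust and $(\eps,\delta)$-private, and it $\beta$-replaces $P$ whenever $n'\ge C\eps n^2\sqrt{\ln k\,\ln(1/\delta)}/\beta^2$.
\end{theorem}
\begin{proof}
Privacy is Corollary~\ref{cor:gauss} with $\Delta=4\eps$, so $\sigma=O(\sqrt{\ln(1/\delta)}/n')$. Blanket privacy gives $\|P_x-L_xq\|_1\le2\delta$. Change the input law of the $n$ users from $\mu$ to $\hat\mu$ one at a time. In each step, the transcript is the sum of that user's $R(x)+Z$ and an independent term. The total distance is thus at most
\[
\tfrac n2\|P_\mu-P_{\hat\mu}\|_1\le\tfrac n2\|\phi(\mu)-\phi(\hat\mu)\|+2n\delta .
\]
Projection onto a convex set gives $\|\phi(\hat\mu)-\phi(\mu)\|^2\le\langle\xi,\phi(\hat\mu)-\phi(\mu)\rangle$. The expectation of the right side is at most $\E\max_x\langle\xi,\phi(x)\rangle\le2\eps\sigma\sqrt{2\ln k}\le(\beta/n)^2$.
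\end{proof}

\section{Lower Bounds}
\subsection{Cover That Depends on the Data}
Theorem~\ref{thm:sieve} is tight up to logarithms, even if the replacement may keep a randomizer.

\begin{theorem}\label{thm:pointer}
For $\eps\le c$ and $0<\delta\le\eps^2$, there is an $(\eps,\delta)$-private single-message protocol $P$ for $n=O(\eps^{-2}\ln(1/\delta))$ users such that every $(\eps,\delta)$-blanket-private protocol that $\frac1{10}$-replaces $P$ has $\Omega(\eps^{-5/2})$ users.
\end{theorem}

Let $d=\lceil1/\eps\rceil$ and $n=\lceil Cd^2\ln(1/\delta)\rceil$. As in the nested common element problem \cite{bhns}, a user holds either a pointer $j\in[d]$ or a vector $v\in\{\pm1\}^d$. With probability $1/2$ she sends $\bot$. Otherwise she sends $(i,s)\in[d]\times\{\pm1\}$, drawn from
\[
W'_v(i,s)=\frac{2+sv_i}{4d},\qquad
W'_j(i,s)=\begin{cases}1/(2d^2)&i=j,\\ (d+1)/(2d^2)&i\ne j.\end{cases}
\]
A pointer thus withholds most of its cover from one coordinate. The analyst outputs the transcript.

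\begin{lemma}\label{lem:pointer}
This protocol is $(\eps,\delta)$-private.
\end{lemma}
The reason is that only one coordinate can be short of cover, and the victim visits it with probability $O(\eps)$. The proof is in Appendix~\ref{app:pointer}.

\begin{proof}[Proof of Theorem~\ref{thm:pointer}]
Let $P'$ replace $P$ with $n'$ users. Give $r=\lceil n'/d\rceil$ of them vectors $v_1,\dots,v_r$, with mean $\bar v$, and give the others the pointer $j$. Put $\rho=r/n'\ge1/d$. Then
\[
W_\mu(j,+)-W_\mu(j,-)=\frac{\rho\bar v_j}{4d},\qquad
W_\mu(j,+)+W_\mu(j,-)\le\frac1{2d^2}+\frac\rho{2d}.
\]
So a transcript of $P$ gives an unbiased estimate of $\bar v_j$ with variance at most $16d^2/n$. Clip this estimator to $[-1,1]$ and apply it to the output of $P'$. The result $f_j$ satisfies $\E|f_j-\bar v_j|\le\frac1{20}+\frac2{10}=\frac14$.

By blanket privacy of $P'$, the pair $(\omega,Z+\sum_{i\le r}R(v_i))$ is $(\eps,\delta)$-private. From it we can generate $f_j$ for every $j$, by simulating the pointer users. Hence the whole vector $f$ is private.

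We finish with the fingerprinting argument \cite{buv,bsu}. Draw $p$ uniformly from $[-1,1]^d$, and draw the $v_i$ independently from the product distribution with mean $p$. Differentiating the likelihood and integrating by parts gives
\[
\E\Big[f_j\sum_i(v_{ij}-p_j)\Big]=\E\Big[(1-p_j^2)\frac{\partial}{\partial p_j}\E[f_j\mid p]\Big]=2\E[p_jf_j]\ge\frac23-\frac12=\frac16 .
\]
The variable $\langle f,v_i-p\rangle$ is bounded by $2d$ in absolute value. If $f$ is computed with $v_i$ resampled, it has mean zero and second moment at most $d$. Privacy therefore gives $\E\langle f,v_i-p\rangle\le2\eps\sqrt d+4d\delta\le6\eps\sqrt d$. Thus $r\ge\sqrt d/(36\eps)$, and $n'>d(r-1)=\Omega(\eps^{-5/2})$.
\end{proof}

\subsection{Hidden Coins}
We now show that a randomizer helps even when it supplies no cover. In \emph{covariance sampling}, each user holds a positive semidefinite matrix $\Sigma_i$. The analyst must output one sample from $\Nor(0,I+\bar\Sigma)$, where $\bar\Sigma$ is the average of these matrices. The error is the distance from this law on the worst dataset.

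Suppose that all inputs satisfy $\|\Sigma\|\le F$. Let $R(\Sigma)\sim\Nor(0,\Sigma/n)$ and $G\sim\Nor(0,I/n)$. The sum has exactly the required law. A third of the dummies has covariance at least $I/4$ for large $n$. The privacy loss between two inputs then has the form $\frac12\sum_a(\lambda_ag_a^2-\ln(1+\lambda_a))$, with independent standard Gaussians $g_a$ and $\|\lambda\|_2=O(F/n)$. By Bernstein's inequality and Lemma~\ref{lem:real}, we obtain a robust $(1,\delta)$-blanket-private protocol $P_{\rm cov}$, with arbitrarily small error, for every $n\ge C(1+F)\ln(1/\delta)$. It is a distributed form of the Gaussian sampling mechanism \cite{alabi}.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that the following holds for all large $d$, with $\delta=d^{-C}$. There is a domain of at most $d^{13}$ matrices on which $P_{\rm cov}$ solves covariance sampling with $n=O(d^{11/2}\ln d)$ users and error $o(1)$. Every robust $(1,\delta)$-private dummy-only protocol that solves this task with error $\frac1{10}$, or that $\frac1{10}$-replaces $P_{\rm cov}$, has at least $n^{1+c}$ users.
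\end{theorem}

To see the obstacle, try to give the output a covariance that is linear in a data matrix $A$. One can publish a Gaussian vector $g$, release $Ag+\xi$, and output $g+Ag+\xi$. The covariance contains $(I+A)^2$, so the desired term comes with an unwanted $A^2$. We prove that no encoder, dummy distribution or analyst avoids this term.

\smallskip\noindent\textbf{The Hard Distribution.}
Let $\nu_0$ be uniform on the symmetric $d\times d$ matrices with zero diagonal and other entries $\pm1/\sqrt d$. For large $d$, the event $\|B\|_\op\le3$ has probability at least $1/2$ \cite{fk}. Condition on it. By Carath\'eodory's theorem, some distribution $\nu$ on at most $d^8$ of the remaining matrices has the same moments up to degree four. For $B\sim\nu$ we have $\E B=0$, $\|B\|_\op\le3$ and $\|B\|^2=d-1$. Moreover,
\begin{equation}\label{eq:dom}
\E_\nu f\le2\,\E_{\nu_0}f\quad\text{for every nonnegative polynomial $f$ of degree at most $4$.}
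\end{equation}
In particular, for fixed matrices $T,X,Y$,
\begin{equation}\label{eq:iso}
\E\langle B,T\rangle^2\le\tfrac4d\|T\|^2,\qquad \E\|XBY\|^2\le\tfrac4d\|X\|^2\|Y\|^2 .
\end{equation}
For $B_1,\dots,B_m$, put
\[
\hat S=\sum_iB_i,\qquad \hat Q=\frac m{m-1}\sum_{i\ne i'}B_iB_{i'},
\]
with $\hat Q=0$ if $m=1$.

\begin{lemma}[Rigidity]\label{lem:rigid}
There are constants $c_0\in(0,1/4)$ and $C_0$ with the following property. Let $R$ be a deterministic map from the support of $\nu$ to $\mathbb Z^{\mathcal Y}$. Let $Z_0,\dots,Z_3\in\mathbb Z^{\mathcal Y}$ be independent, and suppose that
\[
Z_l+R(B)\approx_{1,\delta}Z_l+R(B')\qquad\text{for $l=1,2,3$ and all $B,B'$,}
\]
where $\delta\le d^{-C_0}$. Draw $B_1,\dots,B_m\sim\nu$ independently, with $1\le m\le d^{1/2+c_0}$. Let $y$ be any randomized function of $\sum_lZ_l+\sum_iR(B_i)$ with values in the unit ball of $\mathbb R^d$. Then, for every fixed $\gamma\in(0,1)$,
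\[
\E\big[y^\top(\hat S-\hat Q/\gamma)\,y\big]\le2\gamma+o(1),
\]
where the $o(1)$ depends only on $d$ and $\gamma$.
\end{lemma}
The proof is in Appendix~\ref{app:rigid}. To turn the lemma into a bound for constant error, we use many independent copies.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Split $\mathbb R^{Ld}$ into $L=d^5$ blocks of dimension $d$. An input is a pair $(j,B)$, with $j\in[L]$ and $B$ in the support of $\nu$. It stands for the matrix that equals $L(4I+B)$ on block $j$ and zero elsewhere. So $F=7L\sqrt d$, and $P_{\rm cov}$ works with $n=\Theta(L\sqrt d\ln d)$ users. Suppose that a dummy-only protocol $P'$ as in the statement has $n'\le\frac12Ld^{1/2+c_0}$ users. We derive a contradiction, which proves the theorem for any $c<2c_0/11$.

\emph{The target law.} Suppose that block $j$ has $m_j$ users, whose matrices $B$ have average $\bar B_j$. For the sampling task, put $a_j=Lm_j/n'$. For replacement, put $a_j=Ln_j/n$, where $n_j$ counts the draws that fall in block $j$, and ignore the $o(1)$ discretization error. In both cases $\sum_ja_j=L$. Given the dataset and $(a_j)$, the output blocks $y_j$ are independent. Each is a mixture of centered Gaussians with covariances between $(1+a_j)I$ and $(1+7a_j)I$, and
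\begin{equation}\label{eq:target}
\E[y_jy_j^\top]=I+a_j(4I+\bar B_j).
\end{equation}

\emph{Few users.} If $n'<L$, compare neighboring datasets with $m_1=0$ and $m_1=1$. In the second, $a_1\ge1/2$ with probability $1-o(1)$. So the event $\|y_1\|^2\ge5d/4$ has target probabilities $o(1)$ and $1-o(1)$. A $(1,\delta)$-private protocol cannot match both within $1/10$. Hence $n'\ge L$.

\emph{A test that the target passes.} Divide the users among the blocks as evenly as possible, and draw their matrices independently from $\nu$. Then $1\le m_j\le d^{1/2+c_0}$, and all $a_j\le3$ with probability $1-o(1)$. Let $\hat y_j=y_j/\sqrt{50d}$ if this vector has norm at most $1$, and $\hat y_j=0$ otherwise. Form $\hat S_j$ and $\hat Q_j$ from the matrices in block $j$. With $\gamma=1/200$, define
\[
\zeta_j=\hat y_j^\top(\hat S_j-\hat Q_j/\gamma)\hat y_j,\qquad\zeta=\frac1L\sum_j\zeta_j .
\]
For large $d$ we always have $|\zeta_j|\le d^2$.

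Consider the target law, conditioned on $(a_j)$ with all $a_j\le3$. Truncation has probability $e^{-\Omega(d)}$. The matrices are independent and centered, so $\tr\hat S_j$, $\tr\hat Q_j$ and $\tr(\hat Q_j\bar B_j)$ have mean zero, while $\E\tr(\hat S_j\bar B_j)=d-1$. By \eqref{eq:target}, $\E\zeta_j=a_j/50+o(1)$. The $\zeta_j$ are independent, so $\zeta$ has mean $1/50+o(1)$ and variance at most $d^4/L$. Thus $\zeta\ge1/60$ with probability $1-o(1)$. Under $P'$, this event has probability at least $9/10-o(1)$.

\emph{The protocol cannot pass.} Work under $P'$. Let $w$ be $60\zeta$ clipped to $[0,1]$. Since $w\zeta\ge0$ always, we have $\E[w\zeta]\ge1/70$ for large $d$. Define $w_j$ in the same way with $\zeta_j$ set to zero. Then $|w-w_j|\le60d^2/L$, so
\[
\E[w\zeta]\le\frac1L\sum_j\E[w_j\zeta_j]+\frac{60d^4}L .
\]
By Markov's inequality, outside a set of public coins of probability at most $k^2\sqrt\delta$, robust privacy holds conditionally on $\omega$ with parameters $(1,\sqrt\delta)$. For large $C$ the exceptional coins contribute $o(1)$. Fix any other $\omega$, and fix the data outside block $j$. Then $\sqrt{w_j}\,\hat y_j$ is a randomized function of the transcript. Apply Lemma~\ref{lem:rigid}, with three disjoint groups of generators as $Z_1,Z_2,Z_3$, and with the remaining generators and the other blocks in $Z_0$. It gives $\E[w_j\zeta_j]\le1/100+o(1)$, a contradiction.
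\end{proof}

\section{Related Works}
\noindent\textbf{Blankets and Dummies.}
The privacy blanket \cite{balle} gives the best bound among analyses that extract a common part of the users' message laws \cite{su}. Takagi and Liew \cite{tl} determine when that bound is asymptotically tight for a given randomizer. Theorem~\ref{thm:pointer} compares protocols rather than analyses: it rules out every data-independent blanket, under every encoding. Its reduction from pointers to marginals is due to Beimel et al.\ \cite{bhns}. The new part is a private single-message protocol that exploits the pointers.

\smallskip\noindent\textbf{Oblivious Noise.}
The optimality results in \cite{bdkt,ntz,enu,nt} concern estimation of linear statistics. Asi et al.\ \cite{asi} prove lower bounds for selection from Gaussian aggregation queries. Theorem~\ref{thm:main} assumes nothing about the form of the noise. Our question is analogous to asking whether streaming algorithms can be made into linear sketches \cite{lnw,kp}, although the techniques differ.

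\smallskip\noindent\textbf{Private Sampling.}
Private sampling was introduced in \cite{rsss}. Central-model mechanisms whose noise has a data-dependent covariance appear in \cite{alabi,ghkm}. Ghazi et al.\ \cite{ghkm} observe that the plain Gaussian mechanism is inefficient for sampling when the covariance is unknown. Theorem~\ref{thm:main} proves an obstruction of this kind for all post-processings of all robust additive mechanisms.

\section{Conclusions}
Dummy points can replace a single-message randomizer at a worst-case price of $\tilde\Theta(1/\sqrt\eps)$. They can replace the randomizer of any blanket-private protocol at a polynomial price, and for robust protocols a polynomial price is necessary. Randomization thus offers two advantages that dummies lack: cover that adapts to the data, and coins that the analyst does not know.

Three questions remain open. The exact exponent between Theorems~\ref{thm:proj} and~\ref{thm:main} is unknown. Our rigidity argument needs three independent private parts of the noise, and we do not know whether one suffices. Finally, the hard task in Theorem~\ref{thm:main} is a sampling task, and we do not know whether hidden coins help in testing or in estimating a single number.

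\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:pointer}}\label{app:pointer}
Fix the inputs of the $n-1$ users other than the victim, and put $\ell=\ln(1/\delta)$. Sort the coordinates by decreasing number of pointers to them. Let $I_0$ contain the first coordinate, and assign the others alternately to $I_1$ and $I_2$. Each of $I_1,I_2$ receives at most half of the pointers. So we can assign disjoint groups of $\lfloor(n-1)/6\rfloor$ users to the three parts, such that no user assigned to $I_1$ or $I_2$ points into her own part.

Put $w_{I_0}=1/(2d^2)$, $w_{I_1}=w_{I_2}=1/(4d)$ and $\gamma_I=2|I|w_I\le1/2$. The \emph{neutral} law of a part $I$ gives mass $w_I$ to each message in $I\times\{\pm1\}$ and the rest to $\bot$. The message law of a user assigned to $I$ is at least half of this law. We may therefore regard her as neutral with probability $1/2$. Reveal which users are neutral, and reveal all messages except theirs and the victim's. With probability at least $1-\delta/2$, every part has $m_I\ge n/20$ neutral users, and then $m_I\gamma_I\ge\ell$.

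The remaining view is determined by the counts $h=(h_y)$ of the messages other than $\bot$. Let $p$ be their law without the victim, which is a product of three multinomials. Let $p_x$ be their law when the victim holds $x$, and let $h_I$ be the total count in part $I$. Wherever $p(h)>0$,
\[
\frac{p_x(h)}{p(h)}=\frac12+\frac12\sum_I\frac{m_I(1-\gamma_I)}{m_I-h_I+1}\sum_{y\in I\times\{\pm1\}}\frac{h_yW'_x(y)}{m_Iw_I}.
\]
Note that $W'_x\le1/d$ and that the victim adds at most one message. By Bernstein's inequality, the following holds with probability at least $1-\delta/4$, whatever input the victim actually has. Each prefactor is $1\pm O(\sqrt{\ell/n})$, and each inner sum differs from $W'_x(I\times\{\pm1\})$ by
\[
O\Big(\frac{\sqrt{m_I\gamma_I\ell}}{d\,m_Iw_I}\Big)=O(\sqrt{\ell/n}),
\]
because $\sqrt{\gamma_I}\le4dw_I$. So, for two inputs $x,x'$ and under either of them, both $p_x/p$ and $p_{x'}/p$ are $1\pm O(\sqrt{\ell/n})$ with overall probability at least $1-\delta$. For large $C$ their ratio lies in $[e^{-\eps},e^\eps]$. \qed

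\subsection{Two Auxiliary Lemmas}
\begin{lemma}\label{lem:post}
Let $(U,V)\approx_{1,\delta}(U',V')$ be discrete. Let $\pi_v$ and $\pi'_v$ be the laws of $U$ given $V=v$ and of $U'$ given $V'=v$, chosen arbitrarily where undefined. Then
$\E_{v\sim V}\sum_u(\pi'_v(u)-15\pi_v(u))_+\le8\delta$.
\end{lemma}
\begin{proof}
Let $P,P'$ be the joint laws and $p,p'$ the laws of $V,V'$. The set $T=\{p'<p/(2e)\}$ satisfies $p(T)\le ep'(T)+\delta\le p(T)/2+\delta$. So it contributes at most $2\delta$. Outside $T$ we have $p(v)\pi'_v(u)\le2eP'(u,v)$. Since $2e^2<15$, the rest contributes at most $2e\sum(P'-eP)_+\le2e\delta$.
\end{proof}

\begin{lemma}\label{lem:alg}
Let $S,Q$ be symmetric matrices such that $S^3-SQ-QS$ and $S^2Q-Q^2$ have operator norm at most $\eta$. Let $\gamma\in(0,1)$ with $\sqrt\eta\le\gamma^2/2$. Then every $y$ with $\|y\|\le1$ satisfies
\[
y^\top(S-Q/\gamma)y\le2\gamma+O\big((\sqrt\eta+\eta\|Q\|_\op)/\gamma^5\big).
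\]
\end{lemma}
\begin{proof}
Put $J=(S^2+\gamma^2I)^{-1}$ and $H=SJ$. Then $\|J\|_\op\le\gamma^{-2}$, $\|H\|_\op\le1/(2\gamma)$ and $H^2\preceq J$. We have the identity
\[
QH+HQ=H(SQ+QS)H+\gamma^2J(SQ+QS)J .
\]
Replacing $SQ+QS$ by $S^3$ turns the right side into $S^3J=S-\gamma^2H$, with error at most $2\eta/\gamma^2$. Therefore
\[
y^\top Sy\le2\|HQy\|+\frac\gamma2+\frac{2\eta}{\gamma^2}\le\frac{y^\top QJQy}\gamma+\frac{3\gamma}2+\frac{2\eta}{\gamma^2}.
\]
Let $X=S^2Q-Q^2$. If $u$ is a unit eigenvector of $Q$ with eigenvalue $\lambda<0$, then $u^\top Xu\le-\lambda^2$. So all eigenvalues of $Q$ are at least $-\sqrt\eta$, and $Q+\gamma^2I\succeq\gamma^2I/2$. Multiply $(S^2+\gamma^2I)Q=Q(Q+\gamma^2I)+X$ by $QJ$ on the left and by $(Q+\gamma^2I)^{-1}$ on the right. This gives
\[
QJQ=Q^2(Q+\gamma^2I)^{-1}-QJX(Q+\gamma^2I)^{-1}.
\]
The last term has operator norm at most $2\eta\|Q\|_\op/\gamma^4$. The first is at most $Q+2\sqrt\eta I$, because $\lambda^2/(\lambda+\gamma^2)\le|\lambda|\le\lambda+2\sqrt\eta$ on the spectrum of $Q$.
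\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}
We show that suitable posterior moments satisfy the hypotheses of Lemma~\ref{lem:alg}.

Put $\kappa=d^{c_0}$, so that $m\le\kappa\sqrt d$. We write $a\lesssim b$ for $a\le C\kappa^Cb$, where $C$ does not depend on $c_0$. We write $X\doteq Y$ if $\E\|X-Y\|\le d^{O(1)}\delta$. All matrices below have norm $d^{O(1)}$. For large $C_0$, replacing one side of a relation $\doteq$ by the other therefore changes each expectation below by at most $1/d$.

\medskip\noindent\emph{Step 1: posterior moments.}
For $l=1,2$, let $U_l=Z_l+R(B_l)$, and put $U=(U_1,U_2)$. If $B'\sim\nu$ is fresh, then $(B',U_l)\approx_{1,\delta}(B_l,U_l)$. Define
\[
A_l=m\sum_B\min\{\Pr[B_l=B\mid U_l],\,15\nu(B)\}\,B .
\]
Lemma~\ref{lem:post} gives $A_l\doteq m\E[B_l\mid U_l]$. By \eqref{eq:iso}, we always have $\|A_l\|\le30m/\sqrt d\le30\kappa$.

By exchangeability, $\E[y^\top\hat Sy]=m\E[y^\top B_1y]$, and $\E[y^\top\hat Qy]=m^2\E[y^\top B_1B_2y]$ if $m\ge2$. Since $y$ depends on $B_l$ only through $U_l$, we may replace $mB_l$ by $A_l$ in these expressions. If $m\le\sqrt d/\kappa$, both are $o(1)$ and we are done. Assume from now on that $m>\sqrt d/\kappa$.

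Put $F_S(U)=A_1$ and $F_Q(U)=(A_1A_2+A_2A_1)/2$. For $2\le t\le m$, let $V_t=\sum_lZ_l+\sum_{i\le t}R(B_i)$, and define
\[
S_t=\E[F_S\mid V_t]\doteq m\E[B_1\mid V_t],\qquad Q_t=\E[F_Q\mid V_t]\doteq m^2\E[B_1B_2\mid V_t].
\]
These matrices are symmetric and have norm $\lesssim1$. The vector $y$ is generated from $V_t$ and independent randomness. So it suffices to prove, for one value of $t$, that
\begin{equation}\label{eq:goal}
\E[y^\top(S_t-Q_t/\gamma)y]\le2\gamma+o(1).
\end{equation}

\medskip\noindent\emph{Step 2: a user who changes the moments little.}
The sequence $U,V_t,V_{t+1}$ is a Markov chain. Hence $S_{t+1}=\E[S_t\mid V_{t+1}]$ and $\E\|S_{t+1}-S_t\|^2=\E\|S_t\|^2-\E\|S_{t+1}\|^2$. The same holds for $Q_t$. By telescoping, some $t\in(m/2,m]$ satisfies
\begin{equation}\label{eq:slow}
\E\Delta^2\lesssim1/m,\qquad\text{where }\Delta^2=\|S_t-S_{t-1}\|^2+\|Q_t-Q_{t-1}\|^2 .
\end{equation}
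Fix this $t$. Write $V,S,Q,B$ for $V_t,S_t,Q_t,B_t$, and $V^-,S^-,Q^-$ for the values at $t-1$. Put $\Delta_S=S-S^-$ and $\Delta_Q=Q-Q^-$. Note that $B$ is independent of $V^-$.

\medskip\noindent\emph{Step 3: the third moment is small.}
Let $M=m^3\E[B_1B_2B_3\mid V]$, and let $\bar B$ be the average of $B_3,\dots,B_t$. By exchangeability,
\[
M=m^3\E[B_1\bar BB_2\mid V]\doteq m\E[A_1\bar BA_2\mid V].
\]
The matrix $\bar B$ is an average of independent centered matrices, independent of $U$. So Jensen's inequality and \eqref{eq:iso} give $\E\|M\|^2\lesssim m^2/(d(t-2))\lesssim1/m$.

\medskip\noindent\emph{Step 4: two identities.}
Exchangeability and the tower rule give
\[
\E[mB\mid V]\doteq S,\qquad\E[mBS^-\mid V]\doteq Q\doteq\E[mS^-B\mid V],\qquad\E[mBQ^-\mid V]\doteq M .
\]
For $Y\in\{S,Q\}$ we have $\Delta_SB\Delta_Y-S^-BY^-=SBY-SBY^--S^-BY$. Put
\[
D_S=S^3-SQ-QS,\qquad D_Q=S^2Q-Q^2 .
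\]
Then $m\E[\Delta_SB\Delta_Y-S^-BY^-\mid V]$ equals, in the sense of $\doteq$, the matrix $D_S$ if $Y=S$ and $D_Q-SM$ if $Y=Q$. Taking inner products with $D_Y$ and using Step 3,
\begin{equation}\label{eq:key}
\E\|D_Y\|^2\lesssim m\,\big|\E\langle\Delta_SB\Delta_Y,D_Y\rangle\big|+m\,\big|\E\langle S^-BY^-,D_Y\rangle\big|+m^{-1/2}.
\end{equation}
Let $D_Y^-$ be the same polynomial evaluated at $S^-,Q^-$. Then $\|D_Y-D_Y^-\|\lesssim\Delta$. Since $\E[B\mid V^-]=0$, we may replace $D_Y$ by $D_Y-D_Y^-$ in the second term of \eqref{eq:key}. By Cauchy--Schwarz, \eqref{eq:iso} and \eqref{eq:slow}, that term is $\lesssim m\,d^{-1/2}m^{-1/2}\lesssim m^{-1/2}$.

\medskip\noindent\emph{Step 5: determinism confines the increments to an ellipsoid.}
This is the only step that fails for an encoder with private coins. Let $\pi$ be the posterior law of $U$ given $V^-$, and let $\pi'$ be its posterior law given $V$. For each fixed matrix $b$, the noise $Z_3$ ensures that
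\[
(U,V^-)\approx_{1,\delta}(U,V-R(b)).
\]
Apply Lemma~\ref{lem:post} to these pairs and average over $b\sim\nu$. Since $V=V^-+R(B)$, we get $\E\sum_u(\pi'(u)-15\pi(u))_+\le8\delta$. With $s=\min\{\pi'/\pi,15\}-1$, it follows that
\begin{equation}\label{eq:rep}
(\Delta_S,\Delta_Q)\doteq\sum_u\pi(u)s(u)\big(F_S(u),F_Q(u)\big),\qquad|s|\le14 .
\end{equation}
By our convention we may treat \eqref{eq:rep} as an equality.

The right side of \eqref{eq:rep} is a linear map from $s\in L^2(\pi)$ to pairs of symmetric matrices. This map depends only on $V^-$, and its Hilbert--Schmidt norm is $\lesssim1$. Its singular value decomposition gives orthonormal pairs $(G_a^S,G_a^Q)$ and numbers $\sigma_a>0$, all determined by $V^-$, such that
\[
(\Delta_S,\Delta_Q)=\sum_a\alpha_a\sigma_a(G_a^S,G_a^Q),\qquad\sum_a\sigma_a^2\lesssim1,\qquad\|\alpha\|_2\le14 .
\]
Only the coefficients $\alpha$ depend on $B$.

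\medskip\noindent\emph{Step 6: the first term of \eqref{eq:key}.}
Put $\theta=m^{-1/3}$. By \eqref{eq:slow}, the event $\Delta>\theta$ has probability $\lesssim m^{-1/3}$. By \eqref{eq:rep},
\[
\|\Delta_SB\Delta_Y\|\le14^2\sum_{u,u'}\pi(u)\pi(u')\|F_S(u)BF_Y(u')\| .
\]
Since $B$ is independent of $\pi$, the second moment of the right side is $\lesssim1/d$ by \eqref{eq:iso}. By Cauchy--Schwarz, the event $\Delta>\theta$ contributes $\lesssim m\,d^{-1/2}m^{-1/6}\lesssim m^{-1/6}$.

On the event $\Delta\le\theta$, replacing $D_Y$ by $D_Y^-$ costs $\lesssim m\theta\,\E\Delta^2\lesssim\theta$, because $\|B\|_\op\le3$. Put $\tau_a=\min\{\sigma_a,\theta\}$ and $\alpha'_a=\alpha_a\sigma_a/\tau_a$. On this event $\|\alpha'\|_2^2\le\|\alpha\|_2^2+\Delta^2/\theta^2\le197$. Hence
\[
|\langle\Delta_SB\Delta_Y,D_Y^-\rangle|\le197\,\|\Gamma\|_\op,\qquad\text{where }\Gamma_{ab}=\tau_a\tau_b\langle B,G_a^SD_Y^-G_b^Y\rangle .
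\]

Fix $V^-$, so that $\Gamma$ is a linear function of $B$. First let $B\sim\nu_0$. Then $\Gamma=\sum_e\xi_e\Gamma_e$ for fixed matrices $\Gamma_e$ and independent uniform signs $\xi_e$. Expanding into the three pairings, and using $\tr((\Gamma_e\Gamma_f^\top)^2)\le\|\Gamma_e\Gamma_f^\top\|^2$ for the crossing one, gives
\[
\E\tr\big((\Gamma\Gamma^\top)^2\big)\le\|\E\,\Gamma\Gamma^\top\|^2+2\|\E\,\Gamma^\top\Gamma\|^2 .
\]
For a unit vector $z$, orthonormality gives $\|\sum_az_a\tau_aG_a^S\|\le\theta$. The bound \eqref{eq:iso} also holds for $\nu_0$, so
\[
\E\|\Gamma^\top z\|^2\le\frac4d\,\theta^2\|D_Y^-\|^2\sum_b\tau_b^2\lesssim\frac{\theta^2}d,\qquad
\E\|\Gamma\|^2\le\frac4d\|D_Y^-\|^2\Big(\sum_a\tau_a^2\Big)^2\lesssim\frac1d .
\]
These bound the operator norm and the trace of $\E\,\Gamma\Gamma^\top$. Thus $\|\E\,\Gamma\Gamma^\top\|^2\lesssim\theta^2/d^2$, and by symmetry the same holds for $\E\,\Gamma^\top\Gamma$. The function $\tr((\Gamma\Gamma^\top)^2)$ is a nonnegative polynomial of degree four in $B$ that bounds $\|\Gamma\|_\op^4$. So \eqref{eq:dom} gives $\E_\nu\|\Gamma\|_\op\lesssim\sqrt{\theta/d}$. The resulting contribution to \eqref{eq:key} is $\lesssim m\sqrt{\theta/d}\lesssim m^{-1/6}$.

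\medskip\noindent\emph{Step 7: conclusion.}
We have shown that $\E\|D_S\|^2+\E\|D_Q\|^2\lesssim m^{-1/6}$. Put $\eta=m^{-1/20}$. By Markov's inequality, $\|D_S\|$ and $\|D_Q\|$ are at most $\eta$ outside an event of probability $\lesssim m^{-1/15}$. Apply Lemma~\ref{lem:alg} outside this event, and use $\|S\|,\|Q\|\lesssim1$ on it. This gives
\[
\E[y^\top(S-Q/\gamma)y]\le2\gamma+C\kappa^C\gamma^{-5}m^{-1/40}.
\]
Since $m>\sqrt d/\kappa$ and $\kappa=d^{c_0}$, the last term is $o(1)$ if $c_0$ is a small enough constant. This proves \eqref{eq:goal}. \qed

\end{document}
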